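# How Weak Can an Instrument Be? Minimax Factor Estimation in Short Functional Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the factors of the instrumental factor model for functional data can be estimated. The time horizon and the number of basis functions are fixed, and the error covariance operator is unknown, with polynomially decaying eigenvalues. The answer is an index $\mathcal I_N$ that aggregates instrument strength over the first $N$ principal directions of the errors, where $N$ is the number of units. First, a suitably tuned estimator has squared error $O_p(1/\mathcal I_N)$. The errors may be arbitrarily dependent, provided that the characteristics are iid, independent of the errors, and enter the loadings through the basis functions. Second, under a tail condition on the loadings, no estimator does better on a Gaussian subclass. Third, for iid units satisfying moment conditions, an adaptive estimator attains $1/\mathcal I_N+(\log N)/\mathcal I_N^2$, and the additional term is unavoidable. It also yields confidence sets that are robust to weak instruments. When the loadings are as rough as the errors, the optimal error with strong instruments is of order $N^{-1}$ instead of $N^{-1/2}$, and the weak-instrument boundary moves from $N^{-1/2}$ to $N^{-3/4}$.

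## 1 Introduction

Panels in which each observation is a curve have become common, and factor models are a natural way to summarize them (Tavakoli et al., 2021). Many such panels are short. With a fixed time horizon $T$, principal component analysis (hereafter, PCA) is inconsistent unless the errors are serially uncorrelated and homoskedastic on average (Bai, 2003). For scalar data, Fortin et al. (2022, 2023) develop fixed-$T$ inference from restrictions on the error covariance or from instruments, and Fan et al. (2016) remove the errors by projecting the data on observed characteristics.

Kim and Kim (2023) carry the projection idea over to curves. Their functional projected PCA (hereafter, FPPCA) has squared error $O_p(1/N)$, plus a sieve term, when the characteristics are strong instruments. Their simulations show that it breaks down when only weak instruments are observed, and they leave tests of relevance and distribution theory open. This raises a basic question. Are the root-$N$ rate and the breakdown properties of the estimator, or of the problem?

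For scalar data, they belong to the problem. With a fixed number of instruments, coefficients of order $N^{-1/2}$ rule out consistent estimation (Staiger and Stock, 1997). With $d$ instruments and concentration parameter $\mu$, the variance of the leading estimators has order $1/\mu+d/\mu^2$ (Bekker, 1994), and $\mu/\sqrt d\to\infty$ is sufficient and necessary for consistency (Chao and Swanson, 2005; Mikusheva and Sun, 2022). For function-valued moments, Carrasco and Florens (2000) obtain root-$N$ efficiency when the information is finite, and Seo (2026) constructs identification-robust tests.

Functional data analysis points in another direction. A known signal outside the Cameron–Martin space of a known Gaussian noise can be detected without error (Grenander, 1950), which underlies near-perfect classification (Delaigle and Hall, 2012; Berrendero et al., 2018). In a factor model, however, both the signal and the noise covariance must be learned. To our knowledge, it has not been determined how much of the infinite information survives.

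We answer this question for fixed $T$, a fixed number of basis functions, and polynomially decaying error eigenvalues. Group the principal directions of the errors into blocks of dimension proportional to $1,2,4,\dots$, and let $\mu_\ell$ be the concentration parameter of the instruments on block $\ell$. The relevant measure of instrument strength is

$$\mathcal I_N=\sum_{\ell\ge 0:\ 2^\ell\le N}\min\Big\{\mu_\ell,\ \frac{\mu_\ell^2}{2^\ell}\Big\}.\tag{1}$$

Theorem 3.1 shows that an estimator tuned to this profile has squared error $O_p(1/\mathcal I_N)$. It assumes iid characteristics that are independent of the errors and enter the loadings through the basis functions. It needs no weak dependence, stationarity or higher moments of the errors. Theorem 3.2 gives the matching lower bound in a Gaussian subclass, for every finitely supported profile satisfying a tail condition. In particular, directions far beyond the $N$-th then do not improve the rate, even if their concentration parameters are much larger than all earlier ones.

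For iid units with suitable moments, Theorems 3.3 and 3.4 find the exact order of the cost of not knowing the profile. In that setting we also obtain a fixed-$T$ estimator of the number of factors and, under a nondegeneracy condition, a relevance test and identification-robust confidence sets.

The consequences depend on how rough the loadings are relative to the errors. For smooth loadings, the scalar conclusions stand. If the loadings are as rough as the errors, strong instruments give an error of order $N^{-1}$, and instruments of size $\tau_N$ permit consistent estimation exactly when $N^{3/4}\tau_N\to\infty$. For $N^{-3/4}\ll\tau_N\ll N^{-1/2}$, the factor in a Gaussian one-factor model is thus recoverable although FPPCA converges to a uniformly random direction.

Our estimators combine known devices: split samples (Angrist and Krueger, 1995), regularized covariance weights (Carrasco and Florens, 2000; Hagrass et al., 2024), and weighted cross-sectional averages (Fan and Liao, 2022). The lower bounds use Gaussian random coefficients, as in Chamberlain and Imbens (2004), and randomization over scales, as in Spokoiny (1996). The main new step shows that the Wishart noise in a single block of dimension about $N$ conceals the signal in all later blocks.

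Section 2 presents the model and the estimators. Section 3 contains the main results, Section 4 applies them to weak instruments, and Section 5 concludes. The proofs are collected in the Appendix.

**Notation and Preliminaries:** Let $\mathcal H$ be a real separable Hilbert space, such as $L^2([0,1],\mathbb R)$. An operator on $\mathcal H$ acts on $\mathcal H^J$ coordinate by coordinate. We write $V^*$ for the adjoint, $\|V\|$ for the Hilbert–Schmidt norm, $\|V\|_\infty$ for the operator norm, and $\psi_j(V)$ and $\sigma_j(V)$ for the $j$-th largest eigenvalue and singular value. Further, $(x\otimes x)v=\langle x,v\rangle x$, $V+c=V+cI$, and $\preceq$ is the positive semidefinite order. Put $\ell_N=\lfloor\log_2N\rfloor$.

The integers $T,J,K$ and the constants $L\ge1$ and $\kappa>0$ below are fixed, and $\lesssim$ hides factors depending only on them. Everything else may vary with $N$. Our $O_p$ statements are therefore uniform over the models satisfying the assumptions.

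## 2 Instrumental Factor Model

### 2.1 Model

Following Kim and Kim (2023), we observe characteristics $X_i$ and curves

$$y_{it}=\sum_{k=1}^K\lambda_{ik}f_{tk}+\varepsilon_{it},\qquad \lambda_{ik}=g_k(X_i)+\gamma_{ik},\qquad i\le N,\ t\le T,$$

with $\lambda_{ik},\varepsilon_{it}\in\mathcal H$. We treat the $T\times K$ matrix $F=(f_{tk})$ as a parameter and normalize $F'F=I_K$. The target is the factor space, represented by the projection $\Pi=FF'$.

Let $\phi_i=\phi(X_i)\in\mathbb R^J$ be a vector of basis functions, and let $\sum_j\phi_{ij}b_{jk}$, with $b_{jk}\in\mathcal H$, be the part of $\lambda_{ik}$ that they explain. Regard $B=(b_{jk})$ as an operator from $\mathbb R^K$ to $\mathcal H^J$. Then

$$y_{it}=\sum_{j=1}^J\phi_{ij}\theta_{jt}+e_{it},\qquad \Theta=(\theta_{jt})=BF'.\tag{2}$$

The composite error $e_{it}$ contains $\varepsilon_{it}$, the unexplained loadings, and any sieve remainder. Its average second moment is the unknown operator

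$$C=\frac1{NT}\sum_{i,t}E[e_{it}\otimes e_{it}].$$

### 2.2 Estimation

Let $\widehat\Theta_h:\mathbb R^T\to\mathcal H^J$ be the least squares estimator of (2) on a subsample $h$. FPPCA diagonalizes the inner product matrix of the fitted values, and so it is dominated by the directions of $\mathcal H$ with the largest variation. These need not be the directions with the best signal-to-noise ratio. We therefore reweight by the error covariance, and we multiply estimates from different subsamples to remove the resulting bias.

**Weighted FPPCA:** Split the units into two halves. Run (2) on each half, and pool the residuals into $\widehat C=(NT)^{-1}\sum_{i,t}\hat e_{it}\otimes\hat e_{it}$. Given ridge parameters $c_\ell>0$ and weights $\omega_\ell\ge0$, form

$$\widehat\Theta_1^*\widehat A\,\widehat\Theta_2\in\mathbb R^{T\times T},\qquad \widehat A=\sum_{\ell\le\ell_N}\omega_\ell(\widehat C+c_\ell)^{-1}.\tag{3}$$

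The estimator $\widehat\Pi$ is the projection on the $K$ leading left singular vectors of this matrix.

**Adaptive FPPCA:** Take five disjoint subsamples of size $n=\lfloor N/5\rfloor$. Let $\widehat C_h$ be the average of $\hat e_{it}\otimes\hat e_{it}$ on subsample $h$.

1. Let $\mathcal V_1\subset\mathcal H^J$ be the span of the columns of $(\widehat C_1+2^{-k})^{-1}\widehat\Theta_2$ for the integers $0\le k\le\kappa\log_2N$.
2. Choose a basis $v_1,\dots,v_q$ of $\mathcal V_1$ that is orthonormal for $\langle\cdot,\widehat C_3\,\cdot\rangle$. Let $\mathcal V_2$ be the range of $(\sum_sv_s\otimes v_s)\widehat\Theta_4$.
3. Choose a basis $W=(w_1,\dots,w_p)$ of $\mathcal V_2$ that is orthonormal for the same inner product. Put $\widehat M=\sqrt n\,\widehat\Theta_5^*W\in\mathbb R^{T\times p}$, where $p\le T$.

The estimator $\widehat\Pi_{ad}$ is the projection on the $K$ leading left singular vectors of $\widehat M$.

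Both estimators depend on the curves only through their inner products. They are defined arbitrarily when a step cannot be carried out.

## 3 Asymptotic Theory

### 3.1 Minimax Rate for the Factor Space

**Assumption 3.1** (Basis functions)**.** *The $\phi_i$ are iid, $E\|\phi_i\|^8\le L$, and $Q=E[\phi_i\phi_i']\succeq L^{-1}I_J$.*

**Assumption 3.2** (Error spectrum)**.** *There are positive numbers $1=c_0\ge c_1\ge\cdots$ such that, for all $\ell\ge0$,*

*(i) $c_\ell\le Lc_{\ell+1}$ and $\sum_{k\ge\ell}2^kc_k\le L2^\ell c_\ell$;*

*(ii) $\psi_j(C)\le Lc_\ell$ for all $j\ge2^\ell$.*

The leading case is $\psi_j(C)\lesssim j^{-a}$ with $a>1$ and $c_\ell=2^{-a\ell}$. No eigenvalue gaps are needed, and the eigenfunctions are unrestricted.

**Assumption 3.3** (Relevance profile)**.** *The numbers $\mu_\ell\ge0$ satisfy*

$$N\,B^*(C+c_\ell)^{-1}B\succeq L^{-1}(\mu_0+\dots+\mu_\ell)I_K,\qquad \ell\le\ell_N.$$

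Every model has such a profile, since one can take the increments in $\ell$ of $N\psi_K(B^*(C+c_\ell)^{-1}B)$. Given a profile, define $\mathcal I_N$ by (1), and set

$$h_\ell=\max_{\ell\le k\le\ell_N}\min\{1,\mu_k/2^k\},\qquad h_{\ell_N+1}=0,\qquad\omega_\ell=h_\ell-h_{\ell+1}.\tag{4}$$

**Assumption 3.4** (Dependent units)**.** *$E\phi_i=0$, and $\{\phi_i\}_{i\le N}$ is independent of $\{e_{it}\}_{i\le N,t\le T}$.*

This holds for centered basis functions if each $g_k$ is affine in $\phi$ and the characteristics are independent of $(\gamma,\varepsilon)$. The errors may have nonzero means and any dependence across units and periods.

**Theorem 3.1.** *Suppose Assumptions 3.1–3.4 hold. With the weights (4), as $N\to\infty$,*

$$\|\widehat\Pi-\Pi\|^2=O_p(1/\mathcal I_N).$$

For the converse, fix $(c_\ell)$ and $\mu=(\mu_\ell)_{\ell\ge0}$, and put $d_\ell=K2^\ell$. Let $\mathcal G(\mu)$ be the class of models (2) in which:

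- $X_i=\phi_i$, and all $\phi_{ij}$ are independent symmetric signs;
- the $e_{it}$ are iid $N(0,C)$ and independent of the characteristics;
- $C=\sum_\ell c_\ell P_\ell$, for mutually orthogonal projections $P_\ell$ of rank $d_\ell$ that sum to the identity;
- $NB^*P_\ell B\succeq c_\ell\mu_\ell I_K$ for every $\ell\ge0$.

As in Hall and Horowitz (2007), the signal is described relative to unknown eigenfunctions. These models satisfy all assumptions of this section after $L$ is enlarged. For Assumption 3.3, note that $(C+c_\ell)^{-1}\succeq\sum_{k\le\ell}P_k/(2c_k)$.

**Theorem 3.2.** *Let $1\le K<T$ and $\dim\mathcal H=\infty$, and let $(c_\ell)$ satisfy Assumption 3.2(i). Suppose that finitely many $\mu_\ell$ are nonzero and*

$$\sum_{k\ge\ell}c_k\mu_k\le Lc_\ell\mu_\ell\qquad\text{for all }\ell\ge\ell_N.\tag{5}$$

*There is $\epsilon>0$, depending only on $T$ and $L$, such that for every $N$ and every estimator $\widetilde\Pi$,*

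$$\sup_{\mathcal G(\mu)}P\Big(\|\widetilde\Pi-\Pi\|^2\ge\epsilon\min\{1,1/\mathcal I_N\}\Big)\ge\frac14 .$$

Condition (5) asks the squared norms $c_\ell\mu_\ell/N$ of the loadings on the late blocks to decay geometrically. It allows $\mu_\ell$ itself to grow geometrically. The support of $\mu$ may extend arbitrarily far beyond $\ell_N$ without affecting $\epsilon$.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, $\Pi$ can be estimated consistently, uniformly over $\mathcal G(\mu)$, if and only if $\sum_{\ell\le\ell_N}\mu_\ell^2/2^\ell\to\infty$.*

For a single block, this is the criterion of Mikusheva and Sun (2022). With curves, the blocks accumulate, and the accumulation stops at dimension $N$.

### 3.2 Adaptation and Number of Factors

The weights (4) use the profile. To dispense with it, we replace Assumption 3.4 by the following.

**Assumption 3.5** (Independent units)**.** *The vectors $(X_i,y_{i1},\dots,y_{iT})$ are iid, $E[\phi_{ij}e_{it}]=0$, $C$ is injective, and $E\langle v,e_{it}\rangle^4\le L\langle v,Cv\rangle^2$ for all $v\in\mathcal H$ and $t\le T$.*

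Here $B$ is the population regression coefficient of the loadings on $\phi_i$, so the orthogonality condition only requires $E[\phi_{ij}\varepsilon_{it}]=0$. The functions $g_k$ need not be additive, smooth, or close to the span of $\phi$. Conditional heteroskedasticity and arbitrary serial dependence are allowed. Define

$$r_N^2=\frac1{\mathcal I_N}+\frac{\log N}{\mathcal I_N^2},\qquad \widehat K=\#\{k:\sigma_k(\widehat M)>t_N\}.$$

**Theorem 3.3.** *Suppose Assumptions 3.1–3.3 and 3.5 hold, and $c_{\ell_N}\ge N^{-\kappa}$. Then*

$$\|\widehat\Pi_{ad}-\Pi\|^2=O_p(r_N^2).$$

*If $t_N\to\infty$ and $t_Nr_N\to0$, then $P(\widehat K=K)\to1$.*

For $c_\ell=2^{-a\ell}$, any $\kappa\ge a$ is admissible. Adaptation costs nothing in rate once $\mathcal I_N\gtrsim\log N$. Below that level, every estimator pays the additional term.

**Theorem 3.4.** *Let $1\le K<T$ and $\dim\mathcal H=\infty$, and let $(c_\ell)$ satisfy Assumption 3.2(i). For $x\ge1$, let $\mathcal G[x]$ be the union of the classes $\mathcal G(\mu)$ with $\mathcal I_N\ge x$. There is $\epsilon>0$, depending only on $T$ and $L$, such that for every $N$ and every estimator $\widetilde\Pi$,*

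$$\sup_{\mathcal G[x]}P\Big(\|\widetilde\Pi-\Pi\|^2\ge\epsilon\min\Big\{1,\ \frac1x+\frac{\log N}{x^2}\Big\}\Big)\ge\frac14 .$$

### 3.3 Tests and Confidence Sets

Let $\widehat Q$ be the average of $\phi_i\phi_i'$ on the fifth subsample. For $i$ in that subsample, define the $T\times p$ matrix

$$(\hat\zeta_i)_{ts}=\sum_j(\widehat Q^{-1}\phi_i)_j\langle w_{sj},\hat e_{it}\rangle,$$

where $w_{sj}$ is the $j$-th coordinate of $w_s$. Given a projection $\Pi_0$ of rank $K_0<T$, let the columns of $G_0$ be an orthonormal basis of its kernel. Let $\widehat\Omega_0$ be the sample second moment matrix of $\operatorname{vec}(G_0'\hat\zeta_i)$. In the manner of Anderson and Rubin (1949), reject $\Pi_0$ when

$$\operatorname{vec}(G_0'\widehat M)'\,\widehat\Omega_0^{-1}\operatorname{vec}(G_0'\widehat M)$$

exceeds the $1-\alpha$ quantile of $\chi^2_{p(T-K_0)}$. If $p=0$, do not reject.

**Assumption 3.6** (Nondegeneracy)**.** *For all $v_{jt}\in\mathcal H$,*

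$$E\Big(\sum_{j,t}\phi_{ij}\langle v_{jt},e_{it}\rangle\Big)^2\ge L^{-1}\sum_{j,t}\langle v_{jt},Cv_{jt}\rangle.$$

**Theorem 3.5.** *Suppose Assumptions 3.1, 3.5 and 3.6 hold.*

*(i) If $\Theta(I-\Pi_0)=0$, the probability of rejecting $\Pi_0$ is at most $\alpha+o(1)$, whatever the strength of the instruments.*

*(ii) If the conditions of Theorem 3.3 also hold and $r_N\to0$, all unrejected projections of rank $K$ lie within $O_p(r_N)$ of $\Pi$, and $\Pi_0=0$ is rejected with probability tending to one.*

The choice $\Pi_0=0$ tests the irrelevance hypothesis $B=0$. The unrejected projections of rank $K$ form a confidence set whose radius has the order of the optimal adaptive estimation error.

## 4 Estimation with Weak Instruments

Let $c_\ell=2^{-a\ell}$ with $a>1$. For $\beta<a$ and $0<\tau_N\le1$, take

$$\mu_\ell=N\tau_N^2\,2^{\beta\ell}\tag{6}$$

up to an arbitrary finite scale not smaller than $\ell_N$, and zero afterwards. This describes loadings whose squared coefficient on the $j$-th eigenfunction is, on average, of order $\tau_N^2j^{\beta-1}\psi_j(C)$. Thus $\tau_N$ is the size of the instrument coefficients and $\beta$ is their roughness relative to the composite error. The value $\beta=1$ corresponds to the roughness of a typical error curve.

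**Corollary 4.1.** *Let $1\le K<T$ and $\dim\mathcal H=\infty$. Over the class $\mathcal G(\mu)$ defined by (6), the following hold.*

| Roughness | Uniformly consistent estimation is possible if and only if | Minimax order of $\lVert\widetilde\Pi-\Pi\rVert$ for $\tau_N=1$ |
|---|---|---|
| $\beta<0$ | $N^{1/2}\tau_N\to\infty$ | $N^{-1/2}$ |
| $\beta=0$ | $N^{1/2}\tau_N\to\infty$ | $(N\log N)^{-1/2}$ |
| $0<\beta<1/2$ | $N^{1/2}\tau_N\to\infty$ | $N^{-(1+\beta)/2}$ |
| $\beta=1/2$ | $N^{1/2}(\log N)^{1/4}\tau_N\to\infty$ | $N^{-3/4}$ |
| $1/2<\beta<a$ | $N^{(1+2\beta)/4}\tau_N\to\infty$ | $N^{-(1+\beta)/2}$ |

There are two distinct transitions. The root-$N$ rate stops being optimal at $\beta=0$, where the untruncated loadings leave the Cameron–Martin space of $C$. The Staiger–Stock boundary survives until $\beta=1/2$. With $\kappa\ge a$, the adaptive estimator attains the entire last column without knowing $\beta$. FPPCA undergoes neither transition.

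**Proposition 4.1.** *In a Gaussian model as above with $K=J=1$ and $T\ge2$, let $B=\tau_Nb$, where $b\ne0$, $C$ and $F$ are fixed. Let $\hat f$ be the unit-length FPPCA estimator. If $\sqrt N\tau_N\to0$, the line spanned by $\hat f$ is asymptotically uniformly distributed. If $\sqrt N\tau_N\to\infty$ and the sign is chosen so that $F'\hat f\ge0$, then*

$$\sqrt N\tau_N(I-\Pi)\hat f\ \xrightarrow{d}\ N\Big(0,\ \frac{\langle b,Cb\rangle}{\|b\|^4}(I-\Pi)\Big).$$

## 5 Conclusion

In a short functional panel, the strength of an instrument depends on where its effect lies in the spectrum of the errors. Under our conditions, the index $\mathcal I_N$ gives the minimax rate and the boundary of consistent estimation. For rough loadings, the root-$N$ rate and the breakdown at $N^{-1/2}$ are limitations of FPPCA that can be removed. For smooth loadings, they are intrinsic.

Our results concern rates, and we have not studied constants or finite-sample performance. Two further questions remain open: adaptation and inference under cross-sectional dependence, and the corresponding theory when $T$ or $J$ grows.

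# Appendix

## A Bounded Linear Operators

We use three elementary facts.

**(A1)** If $0\preceq V_1\preceq V_2$, then $\|V_1\|\le\|V_2\|$. If $V_1$ is also invertible, then $V_2^{-1}\preceq V_1^{-1}$.

**(A2)** Let $\widehat C=\widetilde C-\Xi\Xi^*\succeq0$, where $\Xi$ has finitely many columns. For $c>0$, put $R=(\widetilde C+c)^{-1}$, $\widehat R=(\widehat C+c)^{-1}$ and $\Gamma=\Xi^*R\,\Xi$. Then $0\preceq\Gamma\prec I$. The identity $(\widehat C+c)R\,\Xi=\Xi(I-\Gamma)$ gives

$$\widehat R\,\Xi=R\,\Xi(I-\Gamma)^{-1},\qquad (I-\Gamma)^{-1}=I+\Xi^*\widehat R\,\Xi .$$

**(A3)** Let $M_0$ be a matrix of rank $K$ with range projection $\Pi_0$, and let $\|E\|<\sigma_K(M_0)$. The projection $\Pi_1$ on the $K$ leading left singular vectors of $M_0+E$ satisfies

$$\|\Pi_1-\Pi_0\|\le\frac{\sqrt2\,\|E\|}{\sigma_K(M_0)-\|E\|}.$$

Indeed, if $U_1D_1V_1'$ is the leading part of the singular value decomposition, then $(I-\Pi_0)U_1D_1=(I-\Pi_0)EV_1$, while $\|\Pi_1-\Pi_0\|=\sqrt2\|(I-\Pi_0)U_1\|$.

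## B Proofs for Section 3

Because the loss is bounded, a subsequence argument lets us assume $\mathcal I_N\to\infty$ in Theorem 3.1 and $r_N\to0$ in Theorem 3.3.

On a subsample $h$ of size $n_h$, let $Z_h:\mathbb R^{JT}\to\mathcal H$ have the columns $n_h^{-1}\sum_{i\in h}\phi_{ij}e_{it}$, and put $U_h=\widehat\Theta_h-\Theta$. By Assumption 3.1, the sample second moment matrix of $\phi_i$ is $Q+o_p(1)$. Least squares algebra then shows that every coordinate of $U_h$ is a linear combination of the columns of $Z_h$ with $O_p(1)$ coefficients, and that

$$\frac1{n_h}\sum_{i\in h,\,t}\big(e_{it}\otimes e_{it}-\hat e_{it}\otimes\hat e_{it}\big)=Z_hO_hO_h'Z_h^*\tag{7}$$

for a square matrix $O_h$ with $\|O_h\|+\|O_h^{-1}\|=O_p(1)$. The left side of (7) is always positive semidefinite.

### B.1 Proof of Theorem 3.1

Put $\widetilde C=(NT)^{-1}\sum_{i,t}e_{it}\otimes e_{it}$ and $Z=(Z_1,Z_2)$. By (7), $\widehat C=\widetilde C-\Xi\Xi^*$, where $\Xi=(\Xi_1,\Xi_2)$ and $\Xi_h=(n_h/(NT))^{1/2}Z_hO_h$. Define $R_\ell,\widehat R_\ell,\Gamma_\ell$ as in (A2) with $c=c_\ell$, and let $\widetilde A=\sum_\ell\omega_\ell R_\ell$.

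Write $E_e$ for expectation given all the errors. Under Assumption 3.4, $Z_1$ and $Z_2$ are conditionally independent, and each of their columns $z$ satisfies

$$E_e[z\otimes z]\preceq\text{const}\cdot\widetilde C/N.\tag{8}$$

Decompose

$$N\widehat\Theta_1^*\widehat A\,\widehat\Theta_2=FSF'+FE_1+E_2F'+E_3,$$

where

$$S=NB^*\widehat AB,\quad E_1=NB^*\widehat AU_2,\quad E_2=NU_1^*\widehat AB,\quad E_3=NU_1^*\widehat AU_2 .$$

**Part 1: The effect of using residuals.** We claim that

$$\sum_{\ell\le\ell_N}\|\Gamma_\ell\|=O_p(1),\qquad\max_{\ell\le\ell_N}\|(I-\Gamma_\ell)^{-1}\|=O_p(1).\tag{9}$$

By (8) and Lemma D.2(i), $E\operatorname{tr}(Z^*R_\ell Z)\lesssim2^\ell/N$, which gives the first claim. It also shows that, for any $\delta>0$, there is a fixed $k$ with $P(\|\Gamma_{\ell_N-k}\|\le1/2)\ge1-\delta$ for large $N$.

Assumption 3.2(i) gives $\widehat R_\ell\preceq L^k\widehat R_{\ell_N-k}$ for all $\ell\le\ell_N$. By (A2), $(I-\Gamma_\ell)^{-1}\preceq L^k(I-\Gamma_{\ell_N-k})^{-1}$, which proves the second claim.

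**Part 2: The signal.** Put $S_0=NB^*\widetilde AB$. Then $S\succeq S_0$ by (A1), and $\|S_0^{-1}\|=O_p(1/\mathcal I_N)$ by Lemma D.2(ii).

**Part 3: The linear terms.** Let $B_j:\mathbb R^K\to\mathcal H$ be the $j$-th coordinate of $B$. By (A2) and (9),

$$\|S^{-1/2}E_1\|\le\|S_0^{-1/2}E_1\|\le O_p(N)\sum_j\sum_\ell\omega_\ell\|S_0^{-1/2}B_j^*R_\ell Z\|.$$

Since $\sum_\ell\omega_\ell\le1$ and $R_\ell\widetilde CR_\ell\preceq R_\ell$, (8) yields

$$E_e\Big(\sum_\ell\omega_\ell\|S_0^{-1/2}B_j^*R_\ell Z\|\Big)^2\lesssim\frac1N\sum_\ell\omega_\ell\operatorname{tr}(S_0^{-1}B^*R_\ell B)=\frac K{N^2}.$$

Hence $\|S^{-1/2}E_1\|=O_p(1)$. In the same way, $\|E_2S^{-1/2}\|=O_p(1)$.

**Part 4: The quadratic term.** We have $\|E_3\|\le O_p(N)\|\Xi_1^*\widehat A\,\Xi_2\|$. By (A2), $\Xi_1^*\widehat R_\ell\Xi_2$ is the off-diagonal block of $(I-\Gamma_\ell)^{-1}$. Let $\Gamma_\ell^\circ$ be the block-diagonal part of $\Gamma_\ell$, so that $\|\Gamma_\ell^\circ\|_\infty\le\|\Gamma_\ell\|_\infty$. Then

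$$(I-\Gamma_\ell)^{-1}-(I-\Gamma_\ell^\circ)^{-1}=(I-\Gamma_\ell)^{-1}(\Gamma_\ell-\Gamma_\ell^\circ)(I-\Gamma_\ell^\circ)^{-1}.$$

By (9), both inverses are $O_p(1)$ and differ from $I$ by $O_p(1)\|\Gamma_\ell\|$, uniformly in $\ell$. Taking off-diagonal blocks gives

$$\|\Xi_1^*(\widehat R_\ell-R_\ell)\Xi_2\|\le O_p(1)\,\|\Gamma_\ell\|\,\|\Xi_1^*R_\ell\Xi_2\|.$$

Multiply by $\omega_\ell$, sum, and use (9) to obtain

$$\|E_3\|\le O_p(N)\Big(\|Z_1^*\widetilde AZ_2\|+\max_\ell\omega_\ell\|Z_1^*R_\ell Z_2\|\Big).$$

For a self-adjoint $A$ determined by the errors, (8) and conditional independence give $E_e\|Z_1^*AZ_2\|^2\lesssim N^{-2}\operatorname{tr}(A\widetilde CA\widetilde C)$. Moreover, $\operatorname{tr}(R_\ell\widetilde CR_k\widetilde C)\le\operatorname{tr}(R_{\ell\wedge k}\widetilde C)$. Lemmas D.1 and D.2(i) therefore imply

$$E\|Z_1^*\widetilde AZ_2\|^2+\sum_\ell\omega_\ell^2E\|Z_1^*R_\ell Z_2\|^2\lesssim N^{-2}\sum_{\ell,k}\omega_\ell\omega_k2^{\ell\wedge k}\le2N^{-2}\mathcal I_N .$$

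Thus $\|E_3\|=O_p(\mathcal I_N^{1/2})$.

**Part 5: Conclusion.** Put $F_1=F+E_1'S^{-1}$ and $F_2=F+E_2S^{-1}$. By Parts 2 and 3, both equal $F+O_p(\mathcal I_N^{-1/2})$, and

$$N\widehat\Theta_1^*\widehat A\,\widehat\Theta_2=F_2SF_1'+(E_3-E_2S^{-1}E_1).$$

With probability tending to one, the first term has rank $K$. Its $K$-th singular value has reciprocal $O_p(1/\mathcal I_N)$, and its range projection is within $O_p(\mathcal I_N^{-1/2})$ of $\Pi$. The second term is $O_p(\mathcal I_N^{1/2})$. Now apply (A3). □

### B.2 Proof of Theorem 3.2 and Corollary 3.1

We use Pinsker's inequality, $\mathrm{TV}^2\le\mathrm{KL}/2$, and Le Cam's bound (Tsybakov, 2009, Chapter 2). The latter concerns two priors under which $\Pi$ takes two fixed values a distance $2\delta$ apart. If the resulting laws of the data have total variation distance $\mathrm{TV}$, then under one of the priors the estimation error is at least $\delta$ with probability at least $(1-\mathrm{TV})/2$.

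**Part 1: The priors.** Fix $F_0$ with first column $f$, and a unit vector $v$ orthogonal to its columns. Let $F_\vartheta$ be obtained by rotating through the angle $\vartheta$ in the plane of $f$ and $v$. Then $\|\Pi_\vartheta-\Pi_0\|=\sqrt2|\sin\vartheta|$.

Put $m=NT$, and let $\ell_*$ be the smallest integer with $2^{\ell_*}\ge4m$. A subscript $*$ refers to this scale. Choose $\bar\ell>\ell_*$ beyond the support of $\mu$. Split an orthonormal basis of $\mathcal H$ into consecutive blocks of sizes $d_\ell$, which defines the $P_\ell$. Identify the span of the blocks $\ell\le\bar\ell$ with $\mathbb R^{\bar d}$.

Set $B_j=0$ for $j\ge2$. On block $\ell$, give $B_1$ independent $N(0,c_\ell x_\ell/N)$ entries, where

$$x_\ell=\eta\mu_\ell/d_\ell$$

and $\eta\ge1$ is a constant. Then $NB^*P_\ell B=\eta c_\ell\mu_\ell V_\ell/d_\ell$, with $V_\ell$ a standard $K\times K$ Wishart matrix with $d_\ell\ge K$ degrees of freedom.

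Each $V_\ell$ is almost surely nonsingular, and $\sum_{\ell\ge0}E\|V_\ell/d_\ell-I\|^2<\infty$. Hence $\inf_{\ell\ge0}\psi_K(V_\ell/d_\ell)>0$ almost surely. We may therefore fix $\eta$, depending only on $K$, so that the model lies in $\mathcal G(\mu)$ with probability at least $0.99$.

Finally, apply an independent Haar-distributed orthogonal transformation of $\mathbb R^{\bar d}$ to both $B$ and the $P_\ell$. This preserves membership in $\mathcal G(\mu)$.

**Part 2: Reduction to a Gram matrix.** Condition on the characteristics. The coordinates outside $\mathbb R^{\bar d}$ are independent noise. Before the Haar transformation, the remaining data form an $m\times\bar d$ matrix $Y$ with independent columns. Those in block $\ell$ have the law $N(0,c_\ell(I+x_\ell H_\vartheta))$. Here $H_\vartheta$ is the Kronecker product of $zz'$ and $\Pi_\vartheta$, with $z=(\phi_{i1})_{i\le N}/\sqrt N$. It is a projection of rank $K$.

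After the Haar transformation, the conditional law of the data given $Y$ depends only on $YY'$. It thus suffices to compare the laws of

$$YY'=\sum_{\ell\le\bar\ell}G_\ell(\vartheta),\qquad G_\ell(\vartheta)=c_\ell(I+s_\ell H_\vartheta)\,\mathsf W_\ell\,(I+s_\ell H_\vartheta),$$

where $s_\ell=\sqrt{1+x_\ell}-1$ and the $\mathsf W_\ell$ are independent standard $m\times m$ Wishart matrices with $d_\ell$ degrees of freedom.

Put $\iota_\ell=d_\ell\min\{x_\ell,x_\ell^2\}$. The Gaussian formula for the Kullback–Leibler divergence, with $\operatorname{tr}(H_\vartheta H_0)=K-\sin^2\vartheta$, gives

$$\mathrm{KL}\big(G_\ell(\vartheta),G_\ell(0)\big)\le\frac{d_\ell x_\ell^2\sin^2\vartheta}{2(1+x_\ell)}\le\vartheta^2\iota_\ell .\tag{10}$$

**Part 3: One block conceals all later blocks.** Let $\delta(\vartheta)$ be the total variation distance between the laws of $\sum_{\ell\ge\ell_*}G_\ell$ at $\vartheta$ and at $0$. We show that

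$$\delta(\vartheta)\le5L|\vartheta|\sqrt{\iota_*}.\tag{11}$$

Put $D(\vartheta)=\sum_{\ell>\ell_*}G_\ell(\vartheta)$ and $\Upsilon=(I+x_*H_0)^{-1/2}$. First replace $G_*(\vartheta)$ by $G_*(0)$, using (10). Then condition on $(\mathsf W_\ell)_{\ell>\ell_*}$ and apply Lemma D.3 to $\mathsf W_*$. This gives

$$\delta(\vartheta)\le|\vartheta|\sqrt{\iota_*}+\frac{E\|\Upsilon(D(\vartheta)-D(0))\Upsilon\|}{c_*\sqrt{d_*}}.$$

The laws at different angles are images of one another under conjugation by a one-parameter group of rotations. By the triangle inequality, $\delta(\vartheta)\le k\,\delta(\vartheta/k)$ for every integer $k\ge1$. Let $k\to\infty$. Since $D$ is a finite sum, dominated convergence yields

$$\delta(\vartheta)\le|\vartheta|\big(\sqrt{\iota_*}+d_*^{-1/2}E\|\Delta\|\big),\qquad\Delta=\sum_{\ell>\ell_*}(\Delta_\ell+\Delta_\ell'),\tag{12}$$

where

$$\Delta_\ell=q_\ell s_\ell\,\Upsilon\dot H\,\mathsf W_\ell(I+s_\ell H_0)\Upsilon,\qquad q_\ell=c_\ell/c_*\le1.$$

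Here $\dot H$ is the derivative of $H_\vartheta$ at zero. It equals $\tilde v\tilde f'+\tilde f\tilde v'$ for unit vectors with $H_0\tilde f=\tilde f$ and $H_0\tilde v=0$.

Put $u_\ell=q_\ell x_\ell$. Condition (5) gives

$$\sum_{\ell>\ell_*}d_\ell u_\ell\le Ld_*x_*,\qquad\text{and hence}\qquad u_\ell\le Lx_*\quad(\ell>\ell_*).\tag{13}$$

Since $\dot HH_0+H_0\dot H=\dot H$ and $2s_\ell+s_\ell^2=x_\ell$, we have $E\Delta=(\sum_{\ell>\ell_*}d_\ell u_\ell)\Upsilon\dot H\Upsilon$. Also $\|\Upsilon\dot H\Upsilon\|^2=2/(1+x_*)$. Therefore

$$\|E\Delta\|^2\le2L^2d_*\iota_* .$$

For the variance, a standard Wishart matrix $\mathsf W$ with $d$ degrees of freedom satisfies

$$E\|A_1(\mathsf W-dI)A_2\|^2=d\big(\|A_1\|^2\|A_2\|^2+\|A_1A_2\|^2\big)\le2d\|A_1\|^2\|A_2\|^2.$$

With $\|\Upsilon\dot H\|^2\le2$, it follows that

$$E\|\Delta_\ell-E\Delta_\ell\|^2\le4d_\ell\,q_\ell^2s_\ell^2\Big(m+K\frac{1+x_\ell}{1+x_*}\Big).$$

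We have $s_\ell^2\le\min\{x_\ell,x_\ell^2\}$ and $s_\ell^2(1+x_\ell)\le x_\ell^2$. Hence

$$q_\ell^2s_\ell^2\le\min\{u_\ell,u_\ell^2\},\qquad q_\ell^2s_\ell^2\,\frac{1+x_\ell}{1+x_*}\le\frac{u_\ell^2}{1+x_*}.$$

By (13), both right sides are at most $Lu_\ell\min\{1,x_*\}$. Independence across blocks, (13) and $m+K\le d_*/2$ now give

$$E\|\Delta-E\Delta\|^2\le16(m+K)L^2\iota_*\le8L^2d_*\iota_* .$$

Thus $E\|\Delta\|\le L\sqrt{10\,d_*\iota_*}$, and (11) follows from (12).

**Part 4: Conclusion.** Apply (10) to the blocks $\ell<\ell_*$ and (11) to the sum of the others. The laws of the data at $\vartheta$ and at $0$ satisfy

$$\mathrm{TV}\lesssim|\vartheta|\Big(\sum_{\ell\le\ell_*}\iota_\ell\Big)^{1/2}.$$

We have $\iota_\ell\le\eta^2\min\{\mu_\ell,\mu_\ell^2/2^\ell\}$ and $\ell_*-\ell_N\le4+\log_2T$. For $\ell>\ell_N$, (5) and Assumption 3.2(i) give $\mu_\ell\le L^{1+\ell-\ell_N}\mu_{\ell_N}$. Consequently $\sum_{\ell\le\ell_*}\iota_\ell\lesssim\mathcal I_N$.

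Take $\vartheta$ to be a small multiple of $\min\{1,\mathcal I_N^{-1/2}\}$, so that $\mathrm{TV}\le0.1$. Conditioning both priors on $\mathcal G(\mu)$ adds at most $0.02$. Le Cam's bound proves the theorem.

For the corollary, Theorems 3.1 and 3.2 show that uniform consistency is possible exactly when $\mathcal I_N\to\infty$. Separating the terms with $\mu_\ell>2^\ell$ gives

$$\mathcal I_N\le\sum_{\ell\le\ell_N}\mu_\ell^2/2^\ell\le\mathcal I_N+\mathcal I_N^2 .\qquad\square$$

### B.3 Proof of Theorem 3.3

Write $\|w\|_C^2=\langle w,Cw\rangle$. Define the strength of a subspace $\mathcal V\subset\mathcal H^J$ as

$$\mathcal S(\mathcal V)=N\min_{\|u\|=1}\ \sup_{w\in\mathcal V,\ \|w\|_C\le1}\langle w,Bu\rangle^2 .$$

**Part 1: The space $\mathcal V_1$.** Round $c_\ell$ up to a power of two, denoted $\rho_\ell$. For $\ell\le\ell_N$, this number belongs to the grid of Step 1. Put $A=\sum_\ell\omega_\ell(\widehat C_1+\rho_\ell)^{-1}$. The range of $A\widehat\Theta_2$ lies in $\mathcal V_1$.

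By Lemma B.1(ii) and (A1),

$$C^{1/2}AC^{1/2}\preceq O_p(1)\sum_\ell\omega_\ell C(C+c_\ell)^{-1}.$$

The operator norm of the left side is therefore $O_p(1)$. Its squared Hilbert–Schmidt norm is $O_p(\sum_{\ell,k}\omega_\ell\omega_k2^{\ell\wedge k})=O_p(\mathcal I_N)$, by Lemmas D.1 and D.2(i).

Since $E\widehat C_1\preceq C$ and $\rho_\ell\le2c_\ell$, Lemma D.2(ii) gives $\|(NB^*AB)^{-1}\|=O_p(1/\mathcal I_N)$. Lemma B.2 then yields $1/\mathcal S(\mathcal V_1)=O_p(1/\mathcal I_N)$.

**Part 2: The space $\mathcal V_2$.** We have $q\lesssim\log N$, so Lemma B.1(iii) gives

$$\langle w,\widehat C_3w\rangle=(1+o_p(1))\|w\|_C^2\quad\text{uniformly over }w\in\mathcal V_1.\tag{14}$$

Now take $A=\sum_sv_s\otimes v_s$. By (14), $C^{1/2}AC^{1/2}$ has $q$ nonzero eigenvalues, all equal to $1+o_p(1)$. Also $\psi_K(NB^*AB)=(1+o_p(1))\mathcal S(\mathcal V_1)$. Lemma B.2, with $\nu=\mathcal I_N$ and $D=\log N$, gives $1/\mathcal S(\mathcal V_2)=O_p(r_N^2)$.

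**Part 3: Conclusion.** Write

$$\widehat M=M+\sqrt n\,U_5^*W,\qquad M=\sqrt n\,FB^*W.$$

By (14) and Lemma B.1(i), $\|\widehat M-M\|=O_p(1)$. By (14) again, $\sigma_K(M)^2=(1+o_p(1))(n/N)\mathcal S(\mathcal V_2)$, so $1/\sigma_K(M)=O_p(r_N)$. The range of $M$ lies in that of $F$, and (A3) proves the first claim.

Finally, $\sigma_{K+1}(\widehat M)\le\|\widehat M-M\|$ and $\sigma_K(\widehat M)\ge\sigma_K(M)-\|\widehat M-M\|$. These inequalities give the consistency of $\widehat K$. □

### B.4 Lemmas for Theorem 3.3

**Lemma B.1.** *Suppose Assumptions 3.1 and 3.5 hold, and consider one of the five subsamples, $h$.*

*(i) If a bounded operator $V$ with domain $\mathcal H^J$ is independent of the subsample, then $\|VU_h\|\le O_p(N^{-1/2})\|VC^{1/2}\|$.*

*(ii) Under Assumption 3.2, $C+c_\ell\preceq O_p(1)(\widehat C_h+c_\ell)$ simultaneously for all $\ell\le\ell_N$.*

*(iii) If $\mathcal V\subset\mathcal H^J$ is independent of the subsample and has dimension at most $q$, then $\langle w,\widehat C_hw\rangle=(1+O_p(q/\sqrt N))\|w\|_C^2$ uniformly over $w\in\mathcal V$.*

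*Proof.* By the Cauchy–Schwarz inequality, $E[\phi_{ij}^2\langle v,e_{it}\rangle^2]\le L\langle v,Cv\rangle$. Each column $z$ of $Z_h$ is an average of centered iid terms, so

$$E[z\otimes z]\preceq LC/n.\tag{15}$$

Markov's inequality, conditional on $V$, gives (i). Below, $\widetilde C$ denotes the average of $e_{it}\otimes e_{it}$ on the subsample.

For (ii), we use a truncation argument in the spirit of Koltchinskii and Mendelson (2015). The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for iid $\xi_i\in\mathcal H$ and a $\lambda$-Lipschitz function $G$ with $G(0)=0$,

$$E\sup_{\|v\|\le1}\Big|\frac1n\sum_iG(\langle v,\xi_i\rangle)-EG(\langle v,\xi_1\rangle)\Big|\le4\lambda\Big(\frac{E\|\xi_1\|^2}n\Big)^{1/2}.$$

Fix an integer $k$, and put $\rho=c_{\ell_N-k}$. For each $t$, take $\xi_i=(C+\rho)^{-1/2}e_{it}$ and $G(x)=\min\{x^2,4L\}$. By Lemma D.2(i), $E\|\xi_1\|^2/n\lesssim2^{-k}$. For $\|v\|\le1$, the truncation lowers the second moment by at most $E\langle v,\xi_1\rangle^4/(4L)\le1/4$.

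Hence, if $k$ is large, then with probability as close to one as desired,

$$\widetilde C\succeq C-\tfrac12(C+\rho).$$

By (15), $E\operatorname{tr}(Z_h^*(C+\rho)^{-1}Z_h)\lesssim2^{-k}$. In view of (7), we likewise have $\widetilde C-\widehat C_h\preceq(C+\rho)/4$. On both events,

$$C\preceq4(\widehat C_h+\rho)\preceq4L^k(\widehat C_h+c_\ell)\qquad\text{for all }\ell\le\ell_N,$$

which proves (ii).

For (iii), take a basis of $\mathcal V$ that is orthonormal for $\langle\cdot,C\,\cdot\rangle$. Its Gram matrix under $\widetilde C$ has conditional mean $I$, and each entry has variance $O(1/n)$ by the fourth moment condition. It is therefore $I+O_p(q/\sqrt N)$. By (7) and (15), replacing $\widetilde C$ with $\widehat C_h$ subtracts a positive semidefinite matrix of trace $O_p(q/N)$. □

**Lemma B.2.** *Suppose Assumptions 3.1 and 3.5 hold. Let $A\succeq0$ be a bounded operator on $\mathcal H^J$, independent of subsample $h$. Suppose that, for deterministic $\nu\to\infty$ and $D>0$,*

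$$\|C^{1/2}AC^{1/2}\|_\infty=O_p(1),\quad\|C^{1/2}AC^{1/2}\|^2=O_p(D),\quad\|(NB^*AB)^{-1}\|=O_p(1/\nu).$$

*Then the range $\mathcal V$ of $A\widehat\Theta_h$ satisfies $1/\mathcal S(\mathcal V)=O_p(1/\nu+D/\nu^2)$.*

*Proof.* Put $S=NB^*AB$ and

$$V=\sqrt N\,A\widehat\Theta_hFS^{-1/2}=\sqrt N\,A(B+U_hF)S^{-1/2}.$$

We have $N\|C^{1/2}ABS^{-1/2}\|^2\le K\|C^{1/2}AC^{1/2}\|_\infty=O_p(1)$. Two applications of Lemma B.1(i) give

$$\sqrt N\,S^{-1/2}B^*V=I+O_p(\nu^{-1/2}),\qquad\|C^{1/2}V\|^2=O_p(1+D/\nu).$$

For a unit vector $u$, take $x=S^{1/2}u$ and $w=Vx/\|x\|\in\mathcal V$. With probability tending to one, simultaneously for all $u$, we have $\sqrt N\langle w,Bu\rangle\ge\|x\|/2$ and $\|w\|_C\le\|C^{1/2}V\|$. Therefore $\mathcal S(\mathcal V)\ge\psi_K(S)/(4\|C^{1/2}V\|^2)$. □

### B.5 Proof of Theorem 3.4

Theorem 3.2 with $\mu=(x,0,0,\dots)$ gives the term $1/x$. For the other term, take $\eta$ from Section B.2 and put

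$$\pi=\frac{400\eta^2x}{\ell_N+1}.$$

If $\pi>1/2$, then $(\log N)/x^2\lesssim1/x$ and nothing remains to prove. Suppose that $\pi\le1/2$.

Modify the prior of Section B.2 by omitting the Haar transformation and declaring each block $\ell\le\ell_N$ active, independently, with probability $\pi$. Use $x_\ell=2^{-1-\ell/2}$ on active blocks and $x_\ell=0$ elsewhere. The associated profile is $\mu_\ell=d_\ell x_\ell/\eta$, so each active block contributes at least $1/(4\eta^2)$ to $\mathcal I_N$.

By Chebyshev's inequality, at least $200\eta^2x$ blocks are active with probability at least $0.99$. The model therefore belongs to $\mathcal G[x]$ with probability at least $0.98$.

Given the characteristics, the data in different blocks are independent. A block $\ell\le\ell_N$ has density $(1-\pi)p_\varnothing+\pi p_\vartheta$, where $p_\varnothing$ and $p_\vartheta$ are its Gaussian densities when inactive and active. Gaussian integration gives

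$$\int\frac{p_\vartheta p_0}{p_\varnothing}=\det(I-x_\ell^2H_\vartheta H_0)^{-d_\ell/2}=(1-x_\ell^2)^{-(K-1)d_\ell/2}(1-x_\ell^2\cos^2\vartheta)^{-d_\ell/2},$$

where $x_\ell$ takes its active value. Both $\int p_\vartheta^2/p_\varnothing$ and $\int p_0^2/p_\varnothing$ equal the value of this expression at $\vartheta=0$.

Since $x_\ell^2\le1/4$ and $d_\ell x_\ell^2=K/4$, the mean value theorem gives $\int(p_\vartheta-p_0)^2/p_\varnothing\lesssim\vartheta^2$. The Kullback–Leibler divergence is at most the chi-squared divergence, which for this block is at most $2\pi^2\int(p_\vartheta-p_0)^2/p_\varnothing$. Summing over blocks,

$$\mathrm{KL}\lesssim(\ell_N+1)\pi^2\vartheta^2\lesssim\frac{\vartheta^2x^2}{\ell_N+1}.$$

Take $\vartheta^2$ to be a small multiple of $\min\{1,(\ell_N+1)/x^2\}$, condition the priors on $\mathcal G[x]$, and apply Le Cam's bound. □

### B.6 Proof of Theorem 3.5

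Relation (14) uses only Assumptions 3.1 and 3.5. Condition on the first four subsamples, on the event that its relative error is at most $1/2$. Define $\zeta_i$ like $\hat\zeta_i$, with $Q$ and $e_{it}$ in place of their estimates. The $\zeta_i$ are conditionally iid and centered, and Hölder's inequality gives $E\|\zeta_i\|^{8/3}\lesssim1$.

For a $T\times p$ matrix $A$,

$$\operatorname{tr}(A'\zeta_i)=\sum_{j,t}\phi_{ij}\langle v_{jt},e_{it}\rangle,\qquad (v_{jt})_{j\le J}=Q^{-1}\sum_sA_{ts}w_s.$$

By (14), $\sum_{j,t}\langle v_{jt},Cv_{jt}\rangle\gtrsim\|A\|^2$. Assumption 3.6 then shows that the covariance matrix $\Omega$ of $\operatorname{vec}\zeta_i$ has eigenvalues bounded away from zero and infinity.

Since $\widehat Q=Q+o_p(1)$,

$$\widehat M-M=n^{-1/2}\sum_i\zeta_i+o_p(1).$$

Replacing errors by residuals changes $\langle w_{sj},e_{it}\rangle$ by at most $O_p(N^{-1/2})\|\phi_i\|$, with the same $O_p$ factor for all $i$. By the law of large numbers and the moment bounds, the sample second moment matrix of $\operatorname{vec}\hat\zeta_i$ is $\Omega+o_p(1)$.

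If $\Theta(I-\Pi_0)=0$, then $G_0'M=0$. Lyapunov's central limit theorem gives (i), for each of the finitely many values of $p$.

For (ii), $\|\widehat\Omega_0\|=O_p(1)$ uniformly in $\Pi_0$. Hence $\|G_0'\widehat M\|=O_p(1)$, and so $\|G_0'M\|=O_p(1)$, uniformly over the unrejected projections. For those of rank $K$,

$$\|\Pi_0-\Pi\|=\sqrt2\|G_0'F\|\le\sqrt2\|G_0'M\|/\sigma_K(M)=O_p(r_N).$$

Finally, $\|\widehat M\|\to\infty$ in probability, so $\Pi_0=0$ is rejected. □

## C Proofs for Section 4

*Proof of Corollary 4.1.* Condition (5) holds because $\beta<a$. We have

$$\sum_{\ell\le\ell_N}\mu_\ell^2/2^\ell=N^2\tau_N^4\sum_{\ell\le\ell_N}2^{(2\beta-1)\ell}.$$

The last sum has order $1$, $\log N$ or $N^{2\beta-1}$ according as $\beta$ is below, equal to or above $1/2$. Corollary 3.1 gives the middle column.

Let $\tau_N=1$. If $\beta\ge0$, then $\mu_\ell\ge2^\ell$ for $\ell\le\ell_N$, so $\mathcal I_N=N\sum_{\ell\le\ell_N}2^{\beta\ell}$. If $\beta<0$, then $N\le\mathcal I_N\le N/(1-2^\beta)$. Theorems 3.1 and 3.2 give the last column. □

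*Proof of Proposition 4.1.* Put $\nu=\sqrt N\tau_N$. Since $\phi_i^2=1$, $\hat f$ is the leading eigenvector of $(\nu bF'+\xi)^*(\nu bF'+\xi)$, where $\xi$ has $T$ iid $N(0,C)$ columns.

If $\nu\to0$, this matrix converges in law to $\xi^*\xi$. The limit is orthogonally invariant and has a density, so its leading eigenvalue is simple and its leading direction is uniform.

If $\nu\to\infty$, the leading eigenvalue $\hat\psi$ satisfies $\hat\psi/\nu^2\to\|b\|^2$, and $\hat f\to F$, in probability. The eigenvector equation gives

$$\hat\psi\,(I-\Pi)\hat f=(I-\Pi)\xi^*(\nu bF'\hat f+\xi\hat f).$$

Thus $\nu(I-\Pi)\hat f=(I-\Pi)\xi^*b/\|b\|^2+o_p(1)$. □

## D Technical Lemmas

**Lemma D.1.** *The weights (4) are nonnegative and satisfy*

$$\sum_\ell\omega_\ell\le1,\qquad\sum_\ell\omega_\ell(\mu_0+\dots+\mu_\ell)\ge\mathcal I_N,\qquad\sum_{\ell,k}\omega_\ell\omega_k2^{\ell\wedge k}\le2\mathcal I_N .$$

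*Proof.* Put $h_k^\circ=\min\{1,\mu_k/2^k\}$, so that $\mathcal I_N=\sum_kh_k^\circ\mu_k$. The first sum is $h_0\le1$. The second is $\sum_kh_k\mu_k\ge\mathcal I_N$. For the third, use $2^{\ell\wedge k}\le\sum_{j\le\ell\wedge k}2^j$ and $h_j^2\le\sum_{k\ge j}(h_k^\circ)^2$ to bound it by

$$\sum_j2^jh_j^2\le2\sum_k2^k(h_k^\circ)^2\le2\sum_kh_k^\circ\mu_k.\qquad\square$$

**Lemma D.2.** *Let $\widetilde C\succeq0$ be a random operator with $E\widetilde C\preceq C$.*

*(i) Under Assumption 3.2, $E\operatorname{tr}[\widetilde C(\widetilde C+c_\ell)^{-1}]\le(1+L^2)2^\ell$.*

*(ii) Under Assumption 3.3, if $\mathcal I_N>0$, then $\widetilde A=\sum_\ell\omega_\ell(\widetilde C+c_\ell)^{-1}$ satisfies $\|(NB^*\widetilde AB)^{-1}\|=O_p(1/\mathcal I_N)$.*

*Proof.* (i) Let $P$ project on the orthogonal complement of the first $2^\ell-1$ eigenfunctions of $C$. By the variational characterization of eigenvalue sums, the trace is at most

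$$2^\ell+c_\ell^{-1}\sum_{j\ge2^\ell}\psi_j(\widetilde C)\le2^\ell+c_\ell^{-1}\operatorname{tr}(P\widetilde C).$$

Moreover, $E\operatorname{tr}(P\widetilde C)\le L\sum_{k\ge\ell}2^kc_k\le L^22^\ell c_\ell$.

(ii) Put $S=\sum_\ell\omega_\ell B^*(C+c_\ell)^{-1}B$. By Assumption 3.3 and Lemma D.1, $NS\succeq L^{-1}\mathcal I_NI_K$. Define

$$V_\ell=(C+c_\ell)^{-1}BS^{-1/2},\qquad\Psi=\sum_\ell\omega_\ell V_\ell^*(\widetilde C+c_\ell)V_\ell .$$

Then $E\Psi\preceq I_K$. For every unit vector $u$, the Cauchy–Schwarz inequality gives

$$1=\Big(\sum_\ell\omega_\ell\langle V_\ell u,BS^{-1/2}u\rangle\Big)^2\le(u'\Psi u)\big(u'S^{-1/2}B^*\widetilde ABS^{-1/2}u\big).$$

Hence $B^*\widetilde AB\succeq S/\operatorname{tr}\Psi$, and $\operatorname{tr}\Psi=O_p(1)$. □

**Lemma D.3.** *Let $\mathsf W$ be a standard $m\times m$ Wishart matrix with $d\ge4m$ degrees of freedom, where $m\ge2$. For every symmetric matrix $\Delta$,*

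$$\mathrm{TV}(\mathsf W+\Delta,\mathsf W)\le\|\Delta\|/\sqrt d .$$

*Proof.* Put $\nu=d-m$. The density $p$ of $\mathsf W$ is proportional to $(\det S)^{(\nu-1)/2}e^{-\operatorname{tr}S/2}$ for $S\succ0$, and is zero elsewhere. Because $\nu\ge6$, it is continuously differentiable on the space of symmetric matrices. Therefore $\mathrm{TV}\le\frac12E|\partial_\Delta\log p(\mathsf W)|$, where

$$\partial_\Delta\log p(\mathsf W)=\frac{\nu-1}2\operatorname{tr}(\mathsf W^{-1}\Delta)-\frac12\operatorname{tr}\Delta .$$

The first two inverse Wishart moments (von Rosen, 1988) are, for $\nu>3$,

$$E\mathsf W^{-1}=\frac I{\nu-1},\qquad\operatorname{Var}\operatorname{tr}(\mathsf W^{-1}\Delta)=\frac{2(\operatorname{tr}\Delta)^2+2(\nu-1)\|\Delta\|^2}{\nu(\nu-1)^2(\nu-3)}.$$

So the score is centered. Using $(\operatorname{tr}\Delta)^2\le m\|\Delta\|^2$, $\nu\ge3d/4$ and $\nu-3\ge3d/8$, its variance is at most

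$$\frac{d\|\Delta\|^2}{2\nu(\nu-3)}\le\frac{16\|\Delta\|^2}{9d}.\qquad\square$$
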